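\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\newcommand*{\norm}[1]{\lVert#1\rVert_2}
\newcommand*{\Xnew}{\breve X}
\newcommand*{\Xexp}{X_{\mathrm{exp}}}
\newcommand*{\lk}{{l\backslash k}}
\newcommand*{\teta}{\tilde\eta}
\newcommand*{\heta}{\hat\eta}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{On a short proof of the shrink-and-expand bound for subspace iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shrink-and-expand technique enlarges the search space of a block
eigensolver and later cuts it back to \(k\) Ritz vectors.
Liu, Ma, and Shao proved that, under suitable assumptions, the next step of
subspace iteration keeps nearly the convergence rate of the larger block size
\(l\).
We give a short, self-contained proof of their theorem from the Galerkin
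condition.
The matrix is Hermitian positive definite, with eigenvalues
\(\sigma_1\geq\dotsb\geq\sigma_n\).
We assume that the enlarged space contains a block within distance
\(\epsilon\) of the eigenvectors \(k+1,\dotsc,l\), and that the \(k\)th largest
Ritz value exceeds \(\sigma_{k+1}\) by at least \(\alpha>0\).
The other assumptions of the original theorem are not needed, and its
\(O(\epsilon)\) term is replaced by \((\sigma_1-\sigma_n)\epsilon/\alpha\).

\medskip
\textbf{Keywords:} Symmetric eigenvalue problem, subspace iteration,
Galerkin condition, shrink-and-expand technique

\medskip
\textbf{AMS subject classifications (2020).} 65F15, 15A18
\end{abstract}

\section{Introduction}
\label{sec:intro}

Given a Hermitian positive definite matrix \(B\in\mathbb C^{n\times n}\) with
eigenvalues \(\sigma_1\geq\dotsb\geq\sigma_n>0\) and orthonormal eigenvectors
\(v_1,\dotsc,v_n\), we are interested in the partial spectral decomposition
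\[
BV_k=V_k\Sigma_k,
\]
where \(V_k=[v_1,\dotsc,v_k]\) and
\(\Sigma_k=\diag\{\sigma_1,\dotsc,\sigma_k\}\).
Subspace iteration (SI) approximates \(\Span\{V_k\}\) by repeatedly applying
\(B\) to a block of vectors.
Its classical convergence rate is \(\sigma_{k+1}/\sigma_k\) with \(k\) vectors,
and \(\sigma_{l+1}/\sigma_k\) with \(l>k\)
vectors~\cite[Chapter~14]{Parlett1998}.

Building on an observation in~\cite{LSS2024}, Liu, Ma, and Shao~\cite{LMS2024}
proposed the \emph{shrink-and-expand} technique, which alternates between the
two block sizes.
An orthonormal block \(X\) with \(k\) columns is augmented by an orthonormal
block \(\Xexp\) at distance \(\epsilon\) from \([v_{k+1},\dotsc,v_l]\).
The Rayleigh--Ritz process on \(\Span\{X,\Xexp\}\) then yields \(k\) leading
Ritz vectors \(\Xnew\), with Ritz values \(\theta_1\geq\dotsb\geq\theta_k\).
Their main theorem~\cite[Theorem~5]{LMS2024} states that
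\begin{equation}
\label{eq:original}
\frac{\tan\angle(V_k,B\Xnew)}{\tan\angle(V_k,\Xnew)}
\leq\frac{\sigma_{l+1}}{\sigma_k}
+\frac{\sigma_{k+1}-\sigma_{l+1}}{\sigma_k}\cdot O(\epsilon),
\end{equation}
provided that
\begin{gather}
\theta_k>\sigma_{k+1}+\alpha,\qquad \alpha>0,\qquad \sigma_1/\alpha=O(1),
\label{eq:hyp-gap}\\
\epsilon\ll\teta<1,\qquad \heta=O(1),\qquad \epsilon\ll(1-\teta^2)/2.
\label{eq:hyp-extra}
\end{gather}
Here \(V_k^*X\) is assumed nonsingular,
\(\teta=\norm{[v_{l+1},\dotsc,v_n]^*X(V_k^*X)^{-1}}\), and
\(\heta=\norm{X(V_k^*X)^{-1}}\).

The proof in~\cite{LMS2024}, which is the only one we know of, follows the
Rayleigh--Ritz computation step by step.
It constructs an orthonormal basis of the enlarged space through an inverse
square root and estimates six blocks of that basis.
It then applies an eigenvector perturbation theorem from~\cite{LSS2024} to the
projected matrix, and bounds the numerator and the denominator of a quotient
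separately.
The resulting \(O(\epsilon)\) term has the form
\(O(\epsilon)/\bigl(\teta-\frac32\teta^3+\frac12\teta^5-O(\epsilon)\bigr)\),
so its constant deteriorates as \(\teta\to0\).

We start instead from the orthogonality of the residual to \(\Xexp\).
This use of the Galerkin condition is due to Knyazev~\cite{Knyazev1997}.
For a unit eigenvector \(v\) with eigenvalue \(\sigma\), and a Ritz pair
\((\theta,x)\) from a subspace \(\mathcal S\), he proved
\begin{equation}
\label{eq:knyazev}
\lvert\theta-\sigma\rvert\,\lvert v^*x\rvert
\leq\norm{Bx-\theta x}\sin\angle(v,\mathcal S),
\end{equation}
and he also treated invariant subspaces.
Related bounds are given by Nakatsukasa~\cite[Section~3]{Nakatsukasa2020},
and Zhao~\cite{Zhao2026} derives entrywise asymptotics for the Ritz vectors of
SI with a fixed block size.

The contribution of this note is to show that a block form
of~\eqref{eq:knyazev} gives~\eqref{eq:original} almost at once.
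The residual is at most a multiple of \(\sin\angle(V_k,\Xnew)\), and this
factor cancels against the denominator of~\eqref{eq:original}.
Hence we need no basis of the enlarged space, no perturbation theorem, and no
lower bound on the error.
Assuming only \(\theta_k\geq\sigma_{k+1}+\alpha\) with \(\alpha>0\), we obtain
\((\sigma_1-\sigma_n)\epsilon/\alpha\) in place of \(O(\epsilon)\).
The individual estimates are standard, and we prove each of them.
Besides Knyazev's idea, we use the norm estimate for Sylvester equations
familiar from Davis and Kahan~\cite{DK1970}, and the splitting of a diagonal
matrix in~\cite[Appendix~A]{LMS2024}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:example}
shows the mechanism on a \(3\times3\) matrix.
The general results are stated in Section~\ref{sec:conv}.
Their proofs, in Appendices~\ref{sec:proof-block} and~\ref{sec:proof-main},
use only Section~\ref{sec:prelim}.

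\section{Preliminaries on angles and Ritz vectors}
\label{sec:prelim}

Throughout, \(B\) is as in Section~\ref{sec:intro} and \(1\leq k<l<n\).
As in~\cite{LMS2024}, we write \(V_\lk=[v_{k+1},\dotsc,v_l]\) and
\(V_l^\perp=[v_{l+1},\dotsc,v_n]\), and we put
\(V_k^\perp=[V_\lk,V_l^\perp]\).
The corresponding diagonal matrices of eigenvalues are \(\Sigma_\lk\),
\(\Sigma_l^\perp\), and \(\Sigma_k^\perp\).

\subsection{Principal angles}
Let \(Z=V_kC+V_k^\perp S\in\mathbb C^{n\times k}\) have orthonormal columns,
so that \(C^*C+S^*S=I\).
The largest principal angle \(\phi=\angle(V_k,Z)\) is defined by taking
\(\cos\phi\) to be the smallest singular value of \(C\).
Since \(C\) is square, both \(I-C^*C\) and \(I-CC^*\) have norm
\(\sin^2\phi\).
Therefore
\begin{equation}
\label{eq:sin}
\norm{S}=\norm{(I-ZZ^*)V_k}=\sin\phi.
\end{equation}
If \(C\) is nonsingular, then \((SC^{-1})^*(SC^{-1})=(CC^*)^{-1}-I\), and
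\begin{equation}
\label{eq:tan}
\norm{C^{-1}}=1/\cos\phi,\qquad \norm{SC^{-1}}=\tan\phi.
\end{equation}
The product \(SC^{-1}\) depends only on \(\Span\{Z\}\), so the formula for the
tangent holds for nonorthonormal bases too.

\subsection{The Rayleigh--Ritz process}
Let \(\mathcal S\subseteq\mathbb C^n\) have dimension at least \(k\).
Let \(\Theta=\diag\{\theta_1,\dotsc,\theta_k\}\) hold the \(k\) largest Ritz
values of \(B\) on \(\mathcal S\) in decreasing order, and let \(\Xnew\) hold
corresponding orthonormal Ritz vectors.
Then \(\Xnew^*B\Xnew=\Theta\), and the residual satisfies the
\emph{Galerkin condition}
\begin{equation}
\label{eq:galerkin}
R=B\Xnew-\Xnew\Theta\perp\mathcal S.
\end{equation}
From now on, \(C\), \(S\), and \(\phi\) refer to \(Z=\Xnew\).
We call \(\Xnew_\lk=V_\lk^*\Xnew\) the \emph{middle block} of \(\Xnew\).
It consists of the first \(l-k\) rows of \(S\).

\section{An illustrative example for the Galerkin argument}
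\label{sec:example}

Take \(k=1\), \(l=2\), and \(B=\diag\{\sigma_1,\sigma_2,\sigma_3\}\) with
\(\sigma_1>\sigma_2>\sigma_3>0\).
For small \(\tau,\psi>0\), let \(\mathcal S\) be spanned by
\[
X=[\cos\tau,0,\sin\tau]^*,\qquad \Xexp=[0,\cos\psi,\sin\psi]^*.
\]
Then \(\epsilon=2\sin(\psi/2)\).
Also \(X^*BX\leq\theta_1\leq\sigma_1\), so \(\theta_1\to\sigma_1\) as
\(\tau\to0\), and \(\alpha=\theta_1-\sigma_2\) is positive.
With \(\Xnew=[\xi_1,\xi_2,\xi_3]^*\) real, the equation \(\Xexp^*R=0\) reads
\[
(\theta_1-\sigma_2)\,\xi_2\cos\psi+(\theta_1-\sigma_3)\,\xi_3\sin\psi=0.
\]
Since \(v_1\notin\mathcal S\), we have
\(\sin\phi=(\xi_2^2+\xi_3^2)^{1/2}>0\), and hence
\begin{equation}
\label{eq:example}
\frac{\lvert\xi_2\rvert}{\sin\phi}=\frac{t}{\sqrt{1+t^2}},\qquad
t=\frac{\theta_1-\sigma_3}{\alpha}\tan\psi.
\end{equation}
Thus the slowly decaying component \(\xi_2\) is an \(O(\epsilon)\) fraction of
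the error, however small the error is.
We found this without computing the Ritz vector.

\section{Convergence analysis of the shrink-and-expand technique}
\label{sec:conv}

The general argument has two steps.
\begin{enumerate}
\item The Galerkin condition shows that the middle block is an
\(O(\epsilon)\) fraction of \(\sin\phi\).
\item One multiplication by \(B\) damps the remaining error by
\(\sigma_{l+1}/\sigma_k\).
\end{enumerate}

\subsection{To bound the middle block}

\begin{theorem}
\label{thm:block}
In the setting of Section~\ref{sec:prelim}, suppose that \(\mathcal S\)
contains the columns of \(\Xexp\in\mathbb C^{n\times(l-k)}\), and that
\(\theta_k\geq\sigma_{k+1}+\alpha\) for some \(\alpha>0\).
Put
\[
\epsilon=\norm{\Xexp-V_\lk},\qquad
\delta=\frac{\sigma_1-\sigma_n}{\alpha}\,\epsilon.
\]
Then \(C\) is nonsingular and \(\norm{\Xnew_\lk}\leq\delta\sin\phi\).
\end{theorem}
\begin{proof}
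The proof is in Appendix~\ref{sec:proof-block}.
\end{proof}

As \(\tau,\psi\to0\), the ratio of~\eqref{eq:example} to \(\delta\) tends to
\(1\).
So \(\delta\) cannot be reduced by a constant factor in
Theorem~\ref{thm:block}.

\subsection{To bound the convergence rate}

\begin{theorem}
\label{thm:main}
Under the assumptions of Theorem~\ref{thm:block},
\begin{equation}
\label{eq:main}
\tan\angle(V_k,B\Xnew)
\leq\Bigl(\frac{\sigma_{l+1}}{\sigma_k}
+\frac{\sigma_{k+1}-\sigma_{l+1}}{\sigma_k}\,\delta\Bigr)
\tan\angle(V_k,\Xnew).
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{sec:proof-main}.
\end{proof}

To recover~\cite[Theorem~5]{LMS2024}, take \(\mathcal S=\Span\{X,\Xexp\}\).
Our \(\epsilon\) is the quantity \(\epsilon_{\mathrm{exp}}\) of that paper,
and~\eqref{eq:hyp-gap} gives
\(\delta\leq(\sigma_1/\alpha)\epsilon=O(\epsilon)\).
Dividing~\eqref{eq:main} by \(\tan\angle(V_k,\Xnew)\), which must be nonzero
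for~\eqref{eq:original} to be defined, yields~\eqref{eq:original}.
None of the conditions~\eqref{eq:hyp-extra} is used.

\begin{remark}
The condition \(\theta_k>\sigma_{k+1}+\alpha\) is the displayed hypothesis
of~\cite[Theorem~4]{LMS2024}, which defines \(\alpha\) for the main theorem.
The text there also describes \(\alpha\) as the gap between the wanted
eigenvalues and the discarded Ritz values.
That weaker condition alone would not suffice.
Take \(k=1\), \(l=2\), \(B=\diag\{4,3,1\}\), \(X=[4/5,0,3/5]^*\), and
\(\Xexp=[\sin\psi,\cos\psi,0]^*\), so that \(\teta=3/4\) and \(\heta=5/4\).
As \(\psi\to0^+\), the Ritz values tend to \(3\) and \(73/25\), and both stay
away from \(\sigma_1=4\).
The left-hand side of~\eqref{eq:original} is defined, since
\(\theta_1\geq3+\sin^2\psi>\sigma_2\).
But \(\Xnew\to v_2\) up to sign, so it tends to \(3/4\), whereas
\(\sigma_3/\sigma_1=1/4\).
\end{remark}

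\begin{remark}
Under the same assumptions, Theorem~\ref{thm:block} also controls
\(m\geq1\) steps.
In the positive semidefinite order,
\[
(\Sigma_k^\perp)^{2m}\preceq\sigma_{l+1}^{2m}I
+(\sigma_{k+1}^{2m}-\sigma_{l+1}^{2m})\diag\{I_{l-k},0\}.
\]
Multiply by \(S^*\) on the left and \(S\) on the right, take norms, and
use~\eqref{eq:step} with \(B^m\) in place of \(B\).
This gives
\[
\tan\angle(V_k,B^m\Xnew)\leq\sigma_k^{-m}
\bigl(\sigma_{l+1}^{2m}+(\sigma_{k+1}^{2m}-\sigma_{l+1}^{2m})\delta^2\bigr)^{1/2}
\tan\angle(V_k,\Xnew).
\]
Hence the bound stays within a factor \(\sqrt2\) of
\((\sigma_{l+1}/\sigma_k)^m\tan\phi\) as long as
\(\delta\,(\sigma_{k+1}/\sigma_{l+1})^m\leq1\).
\end{remark}

\begin{remark}
In shift-and-invert SI one has \(B=A^{-1}\), where \(A\) has eigenvalues
\(\lambda_i=1/\sigma_i\), and the Ritz vectors may be computed from \(A\).
Suppose that \(\Xnew\) belongs to the \(k\) smallest Ritz values of \(A\) on
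\(\mathcal S\), and that these are at most \(\lambda_{k+1}-\alpha\).
Apply Theorem~\ref{thm:block} to \(cI-A\) with \(c>\lambda_n\).
Appendix~\ref{sec:proof-main} uses only the conclusion of that theorem,
so~\eqref{eq:main} holds with
\(\delta=(\lambda_n-\lambda_1)\epsilon/\alpha\).
\end{remark}

\section{Conclusions and outlook}

When the retained Ritz values are separated from \(\sigma_{k+1}\), the
shrink-and-expand bound for SI follows from the Galerkin condition and three
norm estimates.
The argument gives an explicit constant and applies to any search space that
contains the appended vectors.

Theorem~\ref{thm:block} does not depend on how the search space was produced,
so it may also help in analyzing the other eigensolvers in~\cite{LMS2024}.
Theorem~\ref{thm:main}, like the original result, concerns only SI in exact
arithmetic.

\appendix

\section{Proof of Theorem~\ref{thm:block}}
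\label{sec:proof-block}

\begin{proof}
If \(Cy=0\) for a unit vector \(y\), then \(\Xnew y\) is a unit vector in
\(\Span\{V_k^\perp\}\).
This gives
\(\theta_k\leq y^*\Theta y=(\Xnew y)^*B(\Xnew y)\leq\sigma_{k+1}\),
a contradiction.
So \(C\) is nonsingular.

By~\eqref{eq:galerkin} we have \(\Xexp^*R=0\), and therefore
\[
\Xnew_\lk\Theta-\Sigma_\lk\Xnew_\lk=-V_\lk^*R=(\Xexp-V_\lk)^*R.
\]
Since \(\norm{\Xnew_\lk\Theta}\geq\theta_k\norm{\Xnew_\lk}\) and
\(\norm{\Sigma_\lk\Xnew_\lk}\leq\sigma_{k+1}\norm{\Xnew_\lk}\), it follows that
\begin{equation}
\label{eq:sylvester}
\alpha\norm{\Xnew_\lk}\leq\epsilon\norm{R}.
\end{equation}

Let \(\Pi=I-\Xnew\Xnew^*\).
Then \(R=\Pi B\Xnew\) and \(\Pi\Xnew=0\), so
\[
R=\Pi(B-\sigma_kI)\Xnew
=\Pi V_k(\Sigma_k-\sigma_kI)C+\Pi V_k^\perp(\Sigma_k^\perp-\sigma_kI)S.
\]
By~\eqref{eq:sin}, \(\norm{\Pi V_k}=\norm{S}=\sin\phi\), while \(C\) and
\(\Pi V_k^\perp\) have norm at most \(1\).
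Hence
\begin{equation}
\label{eq:residual}
\norm{R}\leq(\sigma_1-\sigma_k)\sin\phi+(\sigma_k-\sigma_n)\sin\phi
=(\sigma_1-\sigma_n)\sin\phi.
\end{equation}
Inserting~\eqref{eq:residual} into~\eqref{eq:sylvester} proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

\begin{proof}
We have \(B\Xnew=V_k\Sigma_kC+V_k^\perp\Sigma_k^\perp S\) with \(C\)
nonsingular, so~\eqref{eq:tan} gives
\begin{equation}
\label{eq:step}
\tan\angle(V_k,B\Xnew)=\norm{\Sigma_k^\perp SC^{-1}\Sigma_k^{-1}}
\leq\frac{\norm{\Sigma_k^\perp S}}{\sigma_k\cos\phi}.
\end{equation}
Write \(\Sigma_k^\perp=\diag\{\sigma_{l+1}I,\Sigma_l^\perp\}
+\diag\{\Sigma_\lk-\sigma_{l+1}I,0\}\).
Then, by~\eqref{eq:sin} and Theorem~\ref{thm:block},
\[
\norm{\Sigma_k^\perp S}
\leq\sigma_{l+1}\norm{S}+(\sigma_{k+1}-\sigma_{l+1})\norm{\Xnew_\lk}
\leq\bigl(\sigma_{l+1}+(\sigma_{k+1}-\sigma_{l+1})\delta\bigr)\sin\phi.
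\]
Together with~\eqref{eq:step}, this is~\eqref{eq:main}.
\end{proof}

\end{document}
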